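# Knowledge Base Embeddings: The Size of Strong Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding of a knowledge base is strongly TBox-faithful if it satisfies only those inclusions that the knowledge base entails. In the $\mathcal{EL}$ family, finitely described embeddings with this property are known for inclusions in normal form. This paper determines what the property costs beyond normal form. For every $\mathcal{ELH}_\bot$ TBox and every fixed role depth, we characterize the least size of a faithful embedding, up to a polynomial, by a purely logical parameter. The upper bound is attained by convex polytopes that do not depend on the ABox. The lower bound needs no convexity and covers regions defined by neural networks with arbitrary real weights. In the worst case, the size is polynomial at depth one, exponential at depth two, and $(k-1)$-fold exponential at depth $k$. Without a depth bound no finite size suffices, even for the empty TBox.

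## 1 Introduction

Knowledge base (KB) embeddings represent concepts and roles as regions of a vector space, so that axioms can be read off the geometry (Gutiérrez-Basulto and Schockaert 2018; Kulmanov et al. 2019; Xiong et al. 2022; Jackermeier, Chen, and Horrocks 2024). Can such a geometry express exactly what a TBox says? How large must it be? Do more flexible regions allow it to be smaller?

Bourgaux et al. (2024) set up a framework for these questions. They recommend methods that are sound, complete, and guaranteed to be strongly TBox-faithful and weakly ABox-faithful, and they show that none of the implemented methods they examine qualifies. Their framework admits infinite languages, but their analysis of methods concerns finite ones, such as $\mathcal{EL}$ axioms in normal form. Normalization is harmless for satisfiability. It is not harmless for faithfulness, which constrains the axioms *absent* from the TBox. Such axioms matter in practice, since recent methods are designed to predict inclusions between complex concepts (Yang, Chen, and Sattler 2025).

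The closest work is by Lacerda, Ozaki, and Guimarães (2024). They construct strongly faithful convex models for normalized $\mathcal{ELH}$, in a dimension that grows with the ABox. For unrestricted $\mathcal{ELH}$ they place an infinite canonical model on the real line, using infinitely many intervals. Faithful models are also known for $\mathcal{ALC}$ concepts of bounded rank (Özçep, Leemhuis, and Wolter 2020) and for DL-Lite$^{\mathcal H}$ (Lourenço et al. 2026). The known geometric obstructions mainly use the Helly property of convex sets or boxes (Gutiérrez-Basulto and Schockaert 2018; Bourgaux et al. 2024; Leemhuis and Kutz 2025). They leave open whether a better choice of regions removes the difficulty.

We answer the three questions for $\mathcal{ELH}_\bot$. For *each* TBox, the least size of an embedding that is faithful up to a fixed role depth $k$ is polynomially related, given the size of the TBox, to the size of its largest *irreducible* concept of depth at most $k$ (Theorem 1). The upper bound comes from a method with all the recommended guarantees, which compiles the TBox into polytopes and places the individuals by linear programming (Theorem 2). The lower bound rests on a Helly-type theorem without convexity (Theorem 3). So neural networks gain at most a polynomial over polytopes, and strong faithfulness for full $\mathcal{EL}$ is out of reach for both (Theorem 4).

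Section 2 gives basic definitions and Section 3 states the characterization. Sections 4 and 5 present the two bounds. Section 6 applies them to particular languages and methods, and Section 7 concludes. Proofs not given in the text are in the appendix.

## 2 Basic Definitions

### 2.1 Description Logic Knowledge Bases

**Syntax and semantics.** Fix finite sets $\mathsf{N_C},\mathsf{N_R},\mathsf{N_I}$ of concept, role and individual names. *Concepts* are built from $\top$, $\bot$ and concept names using $C\sqcap D$ and $\exists r.C$. A *TBox* $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$ and $r\sqsubseteq s$. No normal form is assumed. An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$. The semantics is the usual one. The *depth* of a concept or axiom is its nesting depth of $\exists$.

We write $C\sqsubseteq_{\mathcal T}D$ for $\mathcal T\models C\sqsubseteq D$, and $\sqsubseteq^*$ for the reflexive transitive closure of the role inclusions of $\mathcal T$. All TBoxes are assumed satisfiable. Models of $\mathcal T$ are closed under disjoint union, so a satisfiable KB $\mathcal T\cup\mathcal A$ entails the same inclusions as $\mathcal T$.

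Let $\|\mathcal T\|$ be the length of $\mathcal T$ plus $|\mathsf{N_C}|+|\mathsf{N_R}|+2$. The set $\mathsf{sub}$ consists of $\top$, $\bot$, the concept names and the subconcepts of $\mathcal T$. A *filler* is a $\mathcal T$-satisfiable concept $B$ such that $\exists r.B\in\mathsf{sub}$ for some $r$. Logarithms are binary.

**Concepts as trees.** A concept containing $\bot$ is equivalent to $\bot$. We identify any other concept $D$ with a finite tree whose nodes carry sets of concept names and whose edges each carry a role name. The subtree at node $v$ is written $D_v$. An element $e$ belongs to $D^{\mathcal I}$ iff there is a *match* of $D$ at $e$: a map from the tree to $\mathcal I$ that preserves labels and edges and sends the root to $e$.

### 2.2 Embeddings and Their Size

**Definition 1 (Embedding).** An *embedding* $E$ of dimension $d\ge1$ consists of a non-empty domain $E(\top)\subseteq\mathbb R^d$, regions $E(A)\subseteq E(\top)$ and $E(r)\subseteq E(\top)\times E(\top)$, and vectors $E(a)\in E(\top)$. The set $E(C)$ and the relation $E\models\alpha$ are defined by reading $E$ as a classical interpretation.

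For $E(\top)=\mathbb R^d$ this is the semantics of convex geometric models and of BoxEL in (Bourgaux et al. 2024). Every countable interpretation can be placed on a line, so a meaningful measure must also count the description of the regions.

Fix analytic *activation functions* $\sigma_1,\dots,\sigma_\nu:\mathbb R\to\mathbb R$ that form a *Pfaffian chain*: each $\sigma_i'(t)$ is a polynomial in $t,\sigma_1(t),\dots,\sigma_i(t)$. An example is $e^t,\ e^{-t^2},\ \operatorname{erf}t,\ 1/(1+t^2),\ \arctan t$. Constants named $c$ depend on this choice only.

**Definition 2 (Size).** A *description* of a region is a formula $\exists\vec z\,\psi(\vec x,\vec z)$ defining it over $\mathbb R$. Here $\psi$ is a Boolean combination of equations and inequalities between terms built from variables, arbitrary real constants, $+$, $\times$ and the $\sigma_i$. Each occurrence of a variable or constant counts as one symbol. The *size* of $E$ is $d$ plus the least total length of descriptions of its domain and regions. It is infinite if one of them has no description.

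Boxes, balls, polytopes and thresholded bilinear scores have descriptions. So does every region decided by a feed-forward computation that uses arithmetic, comparisons, roots, logarithms, ReLU, GELU, sigmoid or softmax. With one quantified variable per gate, the description is linear in the number of operations. Precision is free and the vectors of individuals are not counted. Both conventions strengthen the lower bounds.

## 3 Faithfulness Beyond Normal Form

**Definition 3 (Faithfulness, adapted from Özçep et al. (2020) and Bourgaux et al. (2024)).** An embedding is *$k$-faithful* for $\mathcal T$ if every inclusion of depth at most $k$ that it satisfies is entailed by $\mathcal T$. It is *strongly TBox-faithful* if this holds for all $k$. We write $\mathrm{opt}_k(\mathcal T)$ for the least size of a $k$-faithful embedding that satisfies $\mathcal T$.

The parameter that governs $\mathrm{opt}_k$ involves no geometry.

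**Definition 4 (Irreducible concept).** A *pruning* of $D$ is obtained by deleting one non-root node together with its subtree. A $\mathcal T$-satisfiable concept $D$ is *irreducible* if the conjunction of all its prunings is not $\mathcal T$-subsumed by $D$. Let $\ell_k(\mathcal T)$ be the largest number of nodes of an irreducible concept of depth at most $k$, or $1$ if there is none.

Three facts follow directly.

- By induction on the number of nodes, every $\mathcal T$-satisfiable concept is $\mathcal T$-equivalent to a conjunction of irreducible concepts of no greater depth.
- An irreducible concept has no two identical sibling branches, so $\ell_k(\mathcal T)$ is finite.
- The root of an irreducible concept has at most one child, so $\ell_1(\mathcal T)\le2$.

**Example 1.** Take one role $r$ and concept names $A_1,\dots,A_n$. For the empty TBox, the concept
$$\exists r.\mathop{\sqcap}_{|X|=\lfloor n/2\rfloor}\exists r.\mathop{\sqcap}_{i\in X}A_i$$
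is irreducible, so $\ell_2$ is exponential in $n$. For $\mathcal T=\{A_i\sqsubseteq A_{i+1}\mid i<n\}$, one of any two sibling leaves is redundant, so $\ell_2(\mathcal T)\le3$.

**Theorem 1.** *There is a constant $c$ such that, for all $k\ge1$ and every $\mathcal{ELH}_\bot$ TBox $\mathcal T$,*
$$\mathrm{opt}_k(\mathcal T)\le\big(\|\mathcal T\|\cdot\ell_k(\mathcal T)\big)^{c}
\quad\text{and}\quad
\ell_k(\mathcal T)\le\Big(\|\mathcal T\|+\big(c\cdot\mathrm{opt}_k(\mathcal T)\big)^{2k+4}\Big)^{2^k}.$$
*The first bound is achieved with convex polytopes.*

Thus, for fixed $k$, each of $\|\mathcal T\|+\mathrm{opt}_k(\mathcal T)$ and $\|\mathcal T\|+\ell_k(\mathcal T)$ is bounded by a polynomial in the other.

## 4 A Polytope Embedding and Its Semantics

To falsify $C\sqsubseteq D$, an embedding needs a point that lies in $C$ and avoids $D$. There are exponentially many $D$ with $\ell$ nodes, so we cannot reserve a coordinate for each. Instead, a point spells out a concept, and linear inequalities force it to avoid that concept. Coordinates for concept names already appear in (Lacerda et al. 2024), and condition (C1) below is the usual linear relaxation of Horn clauses.

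**Coordinates.** Fix $\mathcal T$ and $\ell\ge1$. Let $v,w$ range over $\{1,\dots,\ell\}$. All coordinates lie in $[0,1]$.

- A *state* $z$ has coordinates $u_F$ (for $F\in\mathsf{sub}$), $p_v$, $q_{r,v}$, $y_{v,A}$ and $y_{v,r,w}$.
- A *context* has coordinates $\mathit{lab}_{v,A}$ and $\mathit{edge}_{v,r,w}$, and one state $z^B$ for each filler $B$.
- A *point* consists of a context, a state $z$ of its own, and a coordinate $t_s$ for each $s\in\mathsf{N_R}$.

The value $u_F=0$ means that $F$ holds. The context spells out a concept $D$. Then $p_v>0$ is a promise to avoid $D_v$, and $q_{r,v}>0$ is a promise to avoid $\exists r.D_v$.

**Constraints.** For states $z,z'$, write $z\to_{r,\eta}z'$ if, for all $s$ with $r\sqsubseteq^*s$,
$$u_{\exists s.F}\le u'_F+\eta\ \text{ for all }\exists s.F\in\mathsf{sub},\qquad q_{s,v}\le p'_v+\eta\ \text{ for all }v.$$
A state $z$ is *admissible* in a context if the following hold.

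- **(C1)** $u_\top=0$ and $u_\bot=1$. For $C\sqsubseteq D\in\mathcal T$, $u_D\le u_C$. For $F\sqcap F'\in\mathsf{sub}$, $\max(u_F,u_{F'})\le u_{F\sqcap F'}\le u_F+u_{F'}$.
- **(C2)** For $\exists r.B\in\mathsf{sub}$: if $B$ is a filler, then $z\to_{r,\eta}z^B$ with $\eta=u_{\exists r.B}$. Otherwise $u_{\exists r.B}=1$.
- **(C3)** $y_{v,A}\le\min(\mathit{lab}_{v,A},u_A)$, $\ y_{v,r,w}\le\min(\mathit{edge}_{v,r,w},q_{r,w})$, and $p_v\le\sum_Ay_{v,A}+\sum_{r,w}y_{v,r,w}$.

**Regions.** The regions of $E_{\mathcal T,\ell}$ are as follows.

- $E(\top)$ contains the points in whose context $z$ and all $z^B$ are admissible, and in which each $z^B$ has $u_B=0$.
- $E(A)$ contains the points of $E(\top)$ whose own state has $u_A=0$.
- $E(r)$ contains the pairs $(x,x')\in E(\top)^2$ such that the contexts are equal, the own states satisfy $z\to_{r,0}z'$, and $t'_s=0$ whenever $r\sqsubseteq^*s$.

All these conditions are conjunctions of linear inequalities.

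**Theorem 2.** *The regions of $E=E_{\mathcal T,\ell}$ are polytopes computable in time polynomial in $\|\mathcal T\|$ and $\ell$, and $E$ has dimension $O(\|\mathcal T\|^2\ell^2)$. Moreover:*

1. *$E\models\mathcal T$.*
2. *Let $\alpha$ be a role inclusion, or an inclusion $C\sqsubseteq D$ where $C$ is arbitrary and $D$ is $\bot$ or has at most $\ell$ nodes. Then $E\models\alpha$ iff $\mathcal T\models\alpha$.*
3. *If $\ell\ge\ell_k(\mathcal T)$, then $E$ is $k$-faithful.*
4. *For every ABox $\mathcal A$, the individuals can be placed in $E(\top)$ so that $E\models\mathcal A$ iff $\mathcal T\cup\mathcal A$ is satisfiable.*

The placements in item 4 are the solutions of a linear program, and every solution gives a classical model of the KB. In the terminology of Bourgaux et al. (2024), we therefore have a polynomial-time method that is sound and complete, guaranteed to be KB-entailed and weakly KB-faithful, and guaranteed to be strongly TBox-faithful for the inclusions in item 2. Any loss may be used to choose among the solutions without affecting these guarantees.

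*Remark 1.* Suppose no left-hand side in $\mathcal T$ is built from $\top$ and $\sqcap$ alone. Then $E(\top)$ can be enlarged to $\mathbb R^d$, as convex geometric models require. The added points satisfy no left-hand side, and the old points satisfy the same concepts as before.

## 5 A Helly-Type Theorem Without Convexity

**Definition 5 (Independence).** Concepts $D_1,\dots,D_m$ are *independent for $\mathcal T$* if none of the $m$ inclusions $\mathop{\sqcap}_{j\ne i}D_j\sqsubseteq D_i$ is entailed by $\mathcal T$. They are *independent in $E$* if none of these inclusions holds in $E$. Let $\beta_k(\mathcal T)$ be the largest number of concepts of depth at most $k$ that are independent for $\mathcal T$, or $1$ if there are none.

**Theorem 3.** *There is a constant $c\geq 1$ such that, for all $k\ge1$: if $m$ concepts of depth at most $k$ are independent in an embedding of size $N$, then $\log m\le(cN)^{2k+4}$.*

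The bound does not depend on the length of the concepts. This is the main difficulty, since $E(D)$ is defined with one block of quantified variables per node of $D$. Counting connected components with Khovanskii's bounds is a standard route to VC-dimension estimates (Karpinski and Macintyre 1997), but those estimates grow with the defining formula.

We therefore view the search for a match as an optimization problem. Even when the regions are not convex, its first-order optimality condition is a statement about a convex hull of gradients. A Carathéodory argument along the tree shows that $O(N)$ children per node suffice to witness this condition. Consequently the boundaries of *all* concepts of depth at most $k$, after a slight thickening, lie in one nowhere dense set of bounded complexity.

The next proposition links independence to irreducibility.

**Proposition 1.** *For $k\ge1$, $\ \ell_k(\mathcal T)\le(\|\mathcal T\|+2\log\beta_k(\mathcal T))^{2^k}$.*

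*Proof of Theorem 1.* The first bound is Theorem 2 with $\ell=\ell_k(\mathcal T)$. Concepts of depth at most $k$ that are independent for $\mathcal T$ are independent in every $k$-faithful embedding. So Theorem 3 gives $\log\beta_k(\mathcal T)\le(c\cdot\mathrm{opt}_k(\mathcal T))^{2k+4}$. Proposition 1 then gives the second bound, with a larger $c$. ∎

## 6 Consequences for Selected Languages and Methods

Let $\mathrm{tow}_0(n)=n$ and $\mathrm{tow}_{j+1}(n)=2^{\mathrm{tow}_j(n)}$. Table 1 summarizes the worst case.

| Inclusions for which faithfulness is required | Least size for $\Vert\mathcal T\Vert\le n$ |
|---|---|
| depth at most $1$ | $n^{O(1)}$ |
| right-hand side with at most $\ell$ nodes | $(n\ell)^{O(1)}$ |
| depth at most $2$ | $2^{\Theta(n)}$ |
| depth at most $k$, for fixed $k\ge2$ | $\mathrm{tow}_{k-1}(\Theta(n))$ |
| all | infinite |

*Table 1: Worst-case size of faithful embeddings. Upper bounds use polytopes. Lower bounds hold for all embeddings of Definition 1.*

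**Theorem 4.**

1. *For fixed $k\ge2$, the maximum of $\mathrm{opt}_k(\mathcal T)$ over all signatures and TBoxes with $\|\mathcal T\|\le n$ is $\mathrm{tow}_{k-1}(\Theta(n))$.*
2. *No embedding of finite size is strongly TBox-faithful for the empty TBox over one concept name and one role name.*
3. *The same holds for every TBox without $\bot$ in which two role names are $\sqsubseteq^*$-incomparable and no filler is $\mathcal T$-subsumed by all $\bot$-free concepts.*
4. *There is a constant $c$ such that every embedding of size $N$ satisfies, over any role name and any $\lceil c\log N\rceil$ concept names, a non-tautological inclusion of depth $2$ and length at most $N^{c}$.*

Item 3 shows that the impossibility affects ordinary $\mathcal{ELH}$ ontologies. Item 4 shows that spurious inclusions are short. Hence, over large signatures, the size in Theorem 2 must grow at least as a fixed positive power of $\ell$.

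**Example 2.** Take the empty TBox, one role $r$, and independent concepts $D_1,\dots,D_m$. The concepts $\exists r.\mathop{\sqcap}_{i\in S}D_i$ with $|S|=\lfloor m/2\rfloor$ are again independent (Lemma 7). Iterating antichains in this way is a known source of non-elementary growth in $\mathcal{EL}$ (Kriegel 2021). Starting from four concept names, we obtain $4$, $6$, $20$, $184756$ and more than $10^{55600}$ independent concepts at depths $0$ to $4$. One more step and Theorem 3 show that a $5$-faithful embedding of this five-symbol signature has $cN>10^{3900}$.

The lower bounds apply to BoxEL and to all finitely described convex geometric models. They also apply to ELEm, EmEL$^{++}$ and ELBE, whose clauses for $\sqcap$ and $\exists$ (see Bourgaux et al. 2024) treat a role as the graph of a translation. Only inclusions between $\bot$-free $\mathcal{EL}$ concepts are used, so the lower bounds persist in every more expressive language.

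*Remark 2.* Some methods do not yield a classical interpretation. Suppose a method assigns each concept a vector of fixed dimension and decides $C\sqsubseteq D$ by a relation between these vectors that has a description. It still cannot satisfy exactly the entailed inclusions of the TBoxes in items 2 and 3. These TBoxes have arbitrarily large independent families, and in such a family $\mathop{\sqcap}_{i\in S}D_i\sqsubseteq_{\mathcal T}D_j$ iff $j\in S$. The relation would have infinite VC-dimension, which o-minimality excludes (Wilkie 1999; van den Dries 1998, Chapter 5).

## 7 Conclusion and Perspectives

At every fixed depth, the size needed for a faithful embedding of an $\mathcal{ELH}_\bot$ TBox is determined, up to a polynomial, by the TBox's size and its largest irreducible concept. Richer regions do not change this. The attainable goal is faithfulness for inclusions whose right-hand side has bounded length. It can be guaranteed in polynomial time, together with soundness and completeness and in the presence of $\bot$.

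Several questions remain. Our polytopes are compiled from the TBox, and we make no claim about their predictive performance. The construction does not cover nominals, role composition or role disjointness. The exponents in Theorem 1 have not been optimized. Finally, Theorem 4 gives broad sufficient conditions for impossibility at unbounded depth, but does not classify the remaining TBoxes.

## A Proofs for Section 4

We use a standard canonical model (cf. Lutz and Wolter 2010). Let $C$ be $\mathcal T$-satisfiable. The domain of $\mathcal U_C$ is the disjoint union of the nodes of $C$ and the fillers. Put $\mathrm{con}(v)=C_v$ for nodes and $\mathrm{con}(B)=B$ for fillers. All these concepts are $\mathcal T$-satisfiable.

An element $x$ is in $A^{\mathcal U_C}$ iff $\mathrm{con}(x)\sqsubseteq_{\mathcal T}A$. A pair $(x,x')$ is in $s^{\mathcal U_C}$ iff, for some $r\sqsubseteq^*s$, one of the following holds:

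- $x'$ is an $r$-child of $x$ in $C$;
- $x'$ is a filler $B$ with $\exists r.B\in\mathsf{sub}$ and $\mathrm{con}(x)\sqsubseteq_{\mathcal T}\exists r.B$.

**Lemma 1.** *$\mathcal U_C\models\mathcal T$, and for every concept $D$, $\ x\in D^{\mathcal U_C}$ iff $\mathrm{con}(x)\sqsubseteq_{\mathcal T}D$.*

*Proof.* "Only if" follows by induction on $D$, since an $s$-edge $(x,x')$ implies $\mathrm{con}(x)\sqsubseteq_{\mathcal T}\exists s.\mathrm{con}(x')$.

We prove "if" first for $D\in\mathsf{sub}$, by induction. The only case that is not immediate is $D=\exists r.B$. Here $B$ is satisfiable because $\mathrm{con}(x)$ is. So $B$ is a filler and an $r$-successor of $x$, and it lies in $B^{\mathcal U_C}$ by induction.

It follows that $\mathcal U_C$ satisfies the concept inclusions of $\mathcal T$. It satisfies the role inclusions by definition. Every $x$ satisfies $\mathrm{con}(x)$: for fillers this was just shown, and for nodes the identity is a match. This gives "if" for all $D$. ∎

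A *type* is the set $\mathrm{tp}(e)$ of all concepts satisfied by an element $e$ of some model of $\mathcal T$. By Lemma 1, $\tau_B=\{F\mid B\sqsubseteq_{\mathcal T}F\}$ is a type for each filler $B$. In the rest of this section $E=E_{\mathcal T,\ell}$, and $u,p,q,y$ refer to a point's own state.

**Lemma 2.** *For $F\in\mathsf{sub}$ and $x\in E(\top)$, $\ x\in E(F)$ iff $u_F=0$.*

*Proof.* We use induction on $F$. Concept names hold by definition, and $\top$, $\bot$, $\sqcap$ follow from (C1). Let $F=\exists r.B$.

If $x$ has an $r$-successor $x'\in E(B)$, then $u_F\le u'_B=0$. Conversely, let $u_F=0$. By (C2), $B$ is a filler and $z\to_{r,0}z^B$. Consider the point with the context of $x$, own state $z^B$ and all $t_s=0$. It lies in $E(\top)$ and is an $r$-successor of $x$. It lies in $E(B)$ by induction. ∎

Let $D$ be a $\bot$-free concept with nodes among $1,\dots,\ell$ and root $1$. A context *spells* $D$ if $\mathit{lab}$ and $\mathit{edge}$ are the indicator functions of the labels and edges of $D$.

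**Lemma 3.** *If the context of $x$ spells $D$ and $x\in E(D_v)$, then $p_v=0$.*

*Proof.* We argue upwards from the leaves of $D$. For each label $A$ of $v$ we have $u_A=0$. For each $r$-child $w$ of $v$, the point $x$ has an $r$-successor $x'\in E(D_w)$. Its context also spells $D$, so $q_{r,w}\le p'_w=0$. Hence all $y_{v,A}$ and $y_{v,r,w}$ vanish, and (C3) gives $p_v=0$. ∎

**Lemma 4.** *For every model $\mathcal I$ of $\mathcal T$ and every $\bot$-free $D$ with at most $\ell$ nodes, there is a map $h:\Delta^{\mathcal I}\to E(\top)$ that preserves concept and role names and satisfies $h(e)\notin E(D)$ whenever $e\notin D^{\mathcal I}$.*

*Proof.* For a type $\tau$ define a state $z(\tau)$ as follows.

- $u_F$ is $0$ if $F\in\tau$, and $1$ otherwise.
- For a node $v$ of $D$, $p_v$ is $0$ if $D_v\in\tau$, and $1$ otherwise. Likewise $q_{r,v}$ is $0$ if $\exists r.D_v\in\tau$, and $1$ otherwise. For the other $v$, both are $0$.
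- Each $y$-coordinate equals its upper bound in (C3), for $\mathit{lab}$ and $\mathit{edge}$ spelling $D$.

Fix the context that spells $D$ and has $z^B=z(\tau_B)$. Types are closed under $\sqsubseteq_{\mathcal T}$, so
$$\text{if }\exists r.F\in\tau\text{ for all }F\in\tau',\text{ then }z(\tau)\to_{r,0}z(\tau').\tag{1}$$

Every $z(\tau)$ is admissible. Condition (C1) holds because $\tau$ is a type. For (C2), if $\exists r.B\notin\tau$ then $u_{\exists r.B}=1$ and the condition holds trivially. Otherwise $B$ is a filler and (1) applies with $\tau'=\tau_B$. For (C3), if $p_v=1$ then some conjunct $A$ or $\exists r.D_w$ of $D_v$ is missing from $\tau$, and the corresponding $y$-coordinate is $1$. Moreover $z^B$ has $u_B=0$.

Let $h(e)$ be the point with this context, own state $z(\mathrm{tp}(e))$ and all $t_s=0$. It lies in $E(\top)$. Concept names are preserved by definition, and role names by (1). If $e\notin D^{\mathcal I}$ then $p_1=1$, so $h(e)\notin E(D)$ by Lemma 3. ∎

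**Proof of Theorem 2.** A state has $O(\|\mathcal T\|\ell^2)$ coordinates and there are at most $\|\mathcal T\|$ fillers. The fillers are computable in polynomial time (Baader, Brandt, and Lutz 2005), and there are polynomially many inequalities. The domain is non-empty by Lemma 4.

*Item 1.* Concept inclusions hold by Lemma 2 and (C1). If $r\sqsubseteq s\in\mathcal T$, every constraint of $E(s)$ is a constraint of $E(r)$.

*Item 2.* Entailed inclusions hold by item 1. Suppose $C\not\sqsubseteq_{\mathcal T}D$, and take $\mathcal I\models\mathcal T$ and $e\in C^{\mathcal I}\setminus D^{\mathcal I}$. Apply Lemma 4 to $D$, or to $\top$ if $D=\bot$. The map $h$ preserves matches, so $h(e)\in E(C)\setminus E(D)$.

Suppose $\mathcal T\not\models r\sqsubseteq s$. Then $r\not\sqsubseteq^*s$, and some model of $\mathcal T$ has an $r$-edge $(e,e')$. Take $(h(e),h(e'))$ and change the coordinate $t_s$ of the second point to $1$. The resulting pair is in $E(r)\setminus E(s)$.

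*Item 3.* Role inclusions are covered by item 2. Let $C\not\sqsubseteq_{\mathcal T}D$ with $D$ of depth at most $k$. Then $D$ is $\mathcal T$-equivalent to $\bot$ or to a conjunction of irreducible concepts of depth at most $k$. So there is a $D'$, equal to $\bot$ or with at most $\ell$ nodes, such that $D\sqsubseteq_{\mathcal T}D'$ and $C\not\sqsubseteq_{\mathcal T}D'$. Items 1 and 2 give $E\not\models C\sqsubseteq D$.

*Item 4.* If $\mathcal I\models\mathcal T\cup\mathcal A$, put $E(a)=h(a^{\mathcal I})$. Conversely, a placement satisfying $\mathcal A$ makes $E$ a classical model of $\mathcal T\cup\mathcal A$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 3

A *$\sigma$-polynomial of degree $\delta$* on $\mathbb R^q$ is a polynomial of degree at most $\delta$ in the $x_i$ and the $\sigma_j(x_i)$. Its partial derivatives are $\sigma$-polynomials of degree $\delta+O(1)$. The real field expanded by the $\sigma_j$ is o-minimal (Wilkie 1999), so compact sets definable in it are triangulable. We write $b_i$ for Betti numbers and use three published results.

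- **(F1)** (Khovanskii 1991; Zell 1999.) For each $\delta$ there is $c_\delta$ such that every compact common zero set in $\mathbb R^q$ of $\sigma$-polynomials of degree $\delta$ has $\sum_ib_i\le2^{c_\delta q^2}$. This is the bound for Pfaffian varieties, applied to the chain $(\sigma_j(x_i))_{i,j}$ of length $\nu q$.
- **(F2)** (Gabrielov, Vorobjov, and Zell 2004.) Let $V\to Z$ be a continuous definable surjection between compact definable sets, and let $W_p$ be the $(p+1)$-fold fibre product of $V$ over $Z$. Then $b_j(Z)\le\sum_{p=0}^{j}b_{j-p}(W_p)$.
- **(F3)** (Alexander duality.) If $Z\subseteq\mathbb R^n$ is compact and triangulable and $n\ge2$, then $\mathbb R^n\setminus Z$ has $1+b_{n-1}(Z)$ connected components.

Let $E$ have size $N$ and let $D_1,\dots,D_m$, of depth at most $k$, be independent in $E$. We may assume $m\ge2$. Choose $x_i\in\bigcap_{j\ne i}E(D_j)\setminus E(D_i)$. Each $E(D_i)$ is neither empty nor the whole domain. So $D_i$ is $\bot$-free and has at least one label or edge.

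**Step 1: smooth equations.** For each concept or role name $X$ we rewrite its description as $\exists\vec z\,(P_X=0)$, where $P_X$ is a non-negative $\sigma$-polynomial of degree $4$.

First push negations to the atomic formulas. Replace $t\ne0$, $t>0$ and $t\ge0$ by $ty-1=0$, $ty^2-1=0$ and $t-y^2=0$, with a new quantified $y$ each time. Replace disjunctions by products and conjunctions by sums of squares, treating squaring as one operation. This leaves a single equation $t=0$. Now introduce a variable for each subterm of $t$, with a defining equation of degree at most $2$. Let $P_X$ be the sum of the squares of these equations and of the variable for $t$. Altogether there are $O(N)$ quantified variables.

We move these variables into the points. Consider vectors $\xi=(x,(z_X)_X,s)\in\mathbb R^n$, with $x\in\mathbb R^d$, one block $z_X$ for each name, and one further coordinate $s$. Thus $2\le n=O(N)$. For a radius $R>0$ chosen below, put
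$$\theta(\xi)=(\|\xi\|^2-R^2)^2,\qquad g_A(\xi)=P_A(x,z_A)+\theta(\xi),$$
$$g_r(\xi,\xi')=P_r(x,x',z'_r)+\theta(\xi)+\theta(\xi').$$
Let $\mathcal J$ be the interpretation on $\mathbb R^n$ given by the zero sets of the $g_X$. The projection $\xi\mapsto x$ turns matches of $D_i$ in $\mathcal J$ into matches in $E$.

For each $i$, fix a match of $\mathop{\sqcap}_{j\ne i}D_j$ at $x_i$ in $E$. At each node choose witnesses $z_A$ for its labels and $z_r$ for its incoming edge, of which there is at most one. Set the other blocks to $0$. This gives finitely many vectors. Let $R$ exceed all their norms, and choose each $s$ so that $\theta=0$. The lifted roots $\xi_i$ then satisfy
$$\xi_i\in D_j^{\mathcal J}\ \text{ for }j\ne i,\qquad\xi_i\notin D_i^{\mathcal J}.$$

**Step 2: value functions.** Call the labels and edges of a tree its *atoms*. Assign $\xi$ to the root and vectors $Y=(Y_v)_v$ to the other nodes. An atom $a$ then has a value $g_a(\xi,Y)$, obtained by applying the corresponding $g_A$ or $g_r$ to the vectors at its nodes. Define
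$$f_i(\xi)=\min_Y\ \max_{a\text{ atom of }D_i}g_a(\xi,Y).$$
Every node occurs in an atom, so the maximum is at least $\theta(\xi)$ and at least each $\theta(Y_v)$. For $\xi$ in a bounded set, the minimum can therefore be taken over a fixed compact set. So it is attained and $f_i$ is continuous. Also $f_i(\xi)=0$ iff $\xi\in D_i^{\mathcal J}$. Hence
$$f_i(\xi_i)>0,\qquad f_j(\xi_i)=0\ \text{ for }j\ne i.\tag{2}$$

**Step 3: one set containing all level sets.** The *template* is the complete $(n+1)$-ary tree of depth $k$, with an atom for every concept name at every node and for every role name on every edge. Let $V_\varepsilon$ be the set of triples $(\xi,Y,\mu)$ with the following properties. The pair $(\xi,Y)$ assigns vectors of norm at most $R+1$ to the nodes of the template. The vector $\mu$ has one coordinate per atom of the template, and
$$\sum_a\mu_a^2=1,\qquad\mu_a\,(g_a(\xi,Y)-\varepsilon)=0\ \text{ for all }a,\qquad\sum_a\mu_a^2\,\nabla_Yg_a(\xi,Y)=0.\tag{3}$$
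Let $Z_\varepsilon\subseteq\mathbb R^n$ be the projection of $V_\varepsilon$ to $\xi$. Both sets are compact.

**Lemma 5.** *If $f_i(\xi)=\varepsilon\le1$, then $\xi\in Z_\varepsilon$.*

*Proof.* Let $Y$ attain the minimum. All the assigned vectors have $\theta\le1$, hence norm at most $R+1$. Call an atom $a$ of $D_i$ *active* if $g_a(\xi,Y)=\varepsilon$.

The origin lies in the convex hull of the gradients $\nabla_Yg_a$ of the active atoms. Otherwise a separating hyperplane would give a direction in which all active atoms strictly decrease, contradicting minimality. So there are weights $\lambda_a\ge0$, supported on active atoms, with
$$\sum_a\lambda_a=1,\qquad\sum_a\lambda_a\nabla_Yg_a=0.\tag{4}$$
Choose such a $\lambda$ with minimal support.

The *branch* of a non-root node $w$ consists of the edge $a_w$ entering $w$ and all atoms of the subtree at $w$. Let $M_w$ be its total weight, and call $w$ *live* if $M_w>0$. We claim that no node $v$ has more than $n+1$ live children.

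Suppose one does. For each live child $w$, let $G_w\in\mathbb R^n$ be $\lambda_{a_w}$ times the gradient of $g_{a_w}$ with respect to the vector at $v$. The vectors $(G_w,M_w)\in\mathbb R^{n+1}$ satisfy a non-trivial relation $\sum_w\kappa_w(G_w,M_w)=0$. All $M_w$ are positive, so some $\kappa_w$ is positive. Scale the relation so that $\max_w\kappa_w=1$.

Multiply the weights on the branch of each such $w$ by $1-\kappa_w\ge0$. This preserves (4):

- The total weight changes by $-\sum_w\kappa_wM_w=0$.
- If $v$ is not the root, its component of the gradient sum changes by $-\sum_w\kappa_wG_w=0$.
- The component of a node in the subtree at $w$ involves only atoms of that branch. It is multiplied by $1-\kappa_w$ and remains zero.
- No other component is affected.

But one live branch has vanished from the support, a contradiction. This proves the claim.

The root and the live nodes thus form a tree of depth at most $k$ and branching at most $n+1$, which contains every atom of positive weight. Copy it into the template, root to root, together with its vectors. Put $\mu_a=\sqrt{\lambda_a}$ on the copied atoms, and set all other vectors and multipliers to $0$. Then (3) holds. ∎

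**Lemma 6.** *For almost every $\varepsilon\in[0,1]$, the set $Z_\varepsilon$ has measure zero.*

*Proof.* Fix $\xi$. Consider the smooth function $L(Y,\mu)=\sum_a\mu_a^2g_a(\xi,Y)$, with $Y$ unrestricted and $\mu$ on the unit sphere. At a solution of (3) we have $L=\varepsilon$ and $\nabla_YL=0$. Moreover $\nabla_\mu L=2\varepsilon\mu$ is normal to the sphere. So $\varepsilon$ is a critical value of $L$, and by Sard's theorem $\{\varepsilon\mid\xi\in Z_\varepsilon\}$ has measure zero.

The set $\{(\xi,\varepsilon)\mid\varepsilon\in[0,1],\ \xi\in Z_\varepsilon\}$ is the projection of a compact set, hence measurable. The lemma follows by Fubini's theorem. ∎

**Step 4: counting.** Choose $\varepsilon$ with $0<\varepsilon<\min\{1,f_1(\xi_1),\dots,f_m(\xi_m)\}$ such that $Z_\varepsilon$ has measure zero. By (2) and continuity, there are points $\xi'_i\notin Z_\varepsilon$ with $f_i(\xi'_i)>\varepsilon>f_j(\xi'_i)$ for all $j\ne i$.

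By Lemma 5, each $f_i-\varepsilon$ has constant sign on each component of $\mathbb R^n\setminus Z_\varepsilon$. So the $\xi'_i$ lie in distinct components, and (F3) gives $m\le1+b_{n-1}(Z_\varepsilon)$.

The template has at most $2(n+1)^k$ nodes, and there are at most $N$ concept and role names. Turn each norm bound in $V_\varepsilon$ into an equation by adding the square of a slack variable. Then $Z_\varepsilon$ is the projection of a compact zero set of $\sigma$-polynomials of bounded degree in
$$q\le2(n+1)^k(n+1+N)$$
variables. For $p\le n-1$, the fibre product $W_p$ is a set of the same kind in at most $nq$ variables. By (F2) and (F1),
$$m\le1+n\,2^{O((nq)^2)}.$$
Since $n=O(N)$, we have $nq\le(O(N))^{k+2}$, and so $\log m\le(cN)^{2k+4}$. ∎

### B.2 Proof of Proposition 1

Let $D$ be irreducible of depth at most $k$, with $n_j$ nodes at depth $j$. Write $\beta=\beta_k(\mathcal T)$ and $M=\|\mathcal T\|+2\log\beta\ge2$. Let $v$ be a node of depth $j\ge1$ with $b$ children, and let $F_1,\dots,F_b$ be the corresponding existential conjuncts of $D_v$. We show that $b\le Mn_j$.

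Call a concept a *rival* if it is a filler, or is $D_u$ for a node $u\ne v$ of depth $j$. For each rival that is not $\mathcal T$-subsumed by all the $F_i$, choose one index $i$ witnessing this. Let $S_0$ be the set of chosen indices. Then $|S_0|\le\|\mathcal T\|+n_j-3$, and
$$\text{a rival subsumed by all }F_i\text{ with }i\in S_0\text{ is subsumed by all of }F_1,\dots,F_b.\tag{5}$$

Put $t=b-|S_0|$ and suppose $t\ge2$. Let $S,S'$ range over the subsets of $\{1,\dots,b\}$ that consist of $S_0$ and exactly $\lfloor t/2\rfloor$ further indices. Let $D^S$ result from $D$ by keeping at $v$ only the children in $S$. We claim that the $D^S$ are independent for $\mathcal T$.

Fix $S$ and put $C=\mathop{\sqcap}_{S'\ne S}D^{S'}$. This concept is $\mathcal T$-satisfiable, since $D\sqsubseteq_{\mathcal T}C$. Each $D^{S'}$ follows from a pruning of $D$, so irreducibility gives $C\not\sqsubseteq_{\mathcal T}D$.

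Suppose that $C\sqsubseteq_{\mathcal T}D^S$. By Lemma 1 there is a match $h$ of $D^S$ at the root of $\mathcal U_C$. The element $h(v)$ satisfies $F_i$ for all $i\in S$. It does not satisfy all of $F_1,\dots,F_b$, since otherwise $h$ would extend to a match of $D$. By Lemma 1 and (5), $\mathrm{con}(h(v))$ is not a rival.

In particular $h(v)$ is a node of $C$. The only predecessor of such a node in $\mathcal U_C$ is its parent, so $h(v)$ has depth $j$. As its concept is not a rival, $h(v)$ is the copy of $v$ in some $D^{S'}$ with $S'\ne S$. Take $i\in S\setminus S'$. Then $(D^{S'})_v\sqsubseteq_{\mathcal T}F_i$, so $F_i$ follows from the other conjuncts of $D_v$. Pruning the $i$-th child of $v$ therefore gives a concept $\mathcal T$-equivalent to $D$. This contradicts irreducibility and proves the claim.

Hence $\beta\ge\binom{t}{\lfloor t/2\rfloor}\ge2^{t/2}$ whenever $t\ge2$. In all cases $t\le1+2\log\beta$, so $b\le n_j+M-2\le Mn_j$.

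We now have $n_0=1$, $n_1\le1$ and $n_{j+1}\le Mn_j^2$ for $j\geq1$. By induction, $n_j\le M^{2^{j-1}-1}$ for $j\ge1$. So $D$ has at most $(k+1)M^{2^{k-1}-1}\le M^{2^k}$ nodes. ∎

## C Proofs for Section 6

Let $\mathcal T$ be a TBox without $\bot$. Every $\bot$-free concept is then $\mathcal T$-satisfiable, in the one-point interpretation where all names hold. Call a $\bot$-free concept *fresh* if it $\mathcal T$-subsumes no filler. For the empty TBox, all $\bot$-free concepts are fresh.

**Lemma 7.**

1. *If $D$ is fresh, so are $\exists s.D$ and $D\sqcap D'$ for every $\bot$-free $D'$.*
2. *If $D$ is fresh, the $C_i$ are $\bot$-free, and $\mathop{\sqcap}_i\exists r_i.C_i\sqsubseteq_{\mathcal T}\exists s.D$, then $r_i\sqsubseteq^*s$ and $C_i\sqsubseteq_{\mathcal T}D$ for some $i$.*
3. *If $D_1,\dots,D_m$ are fresh and independent, with $m\ge2$, then so are the concepts $D_S=\exists r.\mathop{\sqcap}_{i\in S}D_i$ with $|S|=\lfloor m/2\rfloor$.*

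*Proof.* By Lemma 1, no filler satisfies a fresh concept $D$ in any $\mathcal U_C$. Successors of fillers are fillers, so no filler satisfies $\exists s.D$ either. The case of $D\sqcap D'$ is immediate. This proves item 1.

For item 2, take $C=\mathop{\sqcap}_i\exists r_i.C_i$. The root of $\mathcal U_C$ has an $s$-successor in $D$. It is not a filler, so it is a child of the root.

For item 3, freshness follows from item 1. If $\mathop{\sqcap}_{S'\ne S}D_{S'}\sqsubseteq_{\mathcal T}D_S$, then item 2 gives an $S'\ne S$ with $\mathop{\sqcap}_{i\in S'}D_i\sqsubseteq_{\mathcal T}D_j$ for all $j\in S$. Any $j\in S\setminus S'$ contradicts independence. ∎

**Proof of Theorem 4.** Put $m_0(n)=n$ and $m_{j+1}(n)=\binom{m_j(n)}{\lfloor m_j(n)/2\rfloor}$. For $n\ge2$ we have $m_{j+1}(n)\ge2^{m_j(n)/2}$.

*Item 1.* Take the empty TBox over $n$ concept names and one role name, so $\|\mathcal T\|=n+3$. Lemma 7 gives $\beta_k\ge m_k(n)$. By Theorem 3, $(c\cdot\mathrm{opt}_k)^{2k+4}\ge m_{k-1}(n)/2$. For fixed $k\ge2$ this yields $\mathrm{opt}_k\ge\mathrm{tow}_{k-1}(\Omega(n))$.

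For the upper bound let $\|\mathcal T\|\le n$. Let $t_j$ be the number of trees of depth at most $j$ without identical sibling branches, up to isomorphism. Then $t_0\le2^n$ and $t_{j+1}\le2^{n(1+t_j)}$. In an irreducible concept of depth at most $k$, the root has at most one child and every other node has at most $nt_{k-2}$ children. So
$$\ell_k(\mathcal T)\le(k+1)(nt_{k-2})^k\le\mathrm{tow}_{k-1}(O(n)),$$
and Theorem 1 applies.

*Items 2 and 3.* It suffices to find four fresh independent concepts, say of depth at most $j$. Lemma 7 and Theorem 3 then show that a strongly TBox-faithful embedding of size $N$ satisfies $\log m_k(4)\le(cN)^{2(j+k)+4}$ for every $k\ge 1$. This fails for large $k$, because the left side grows as a tower in $k$.

For item 2, take $A$, $\exists r.A$, $\exists r.\exists r.A$ and $\exists r.\exists r.\exists r.A$.

For item 3, choose for each filler a $\bot$-free concept that does not subsume it. The conjunction $D$ of these concepts is fresh. Let $r,s$ be incomparable. The four concepts $\exists r_1.\exists r_2.D$ with $r_1,r_2\in\{r,s\}$ are fresh by Lemma 7(1), and independent by two applications of Lemma 7(2).

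*Item 4.* Let $c$ be the constant of Theorem 3, and let $n$ be least with $m:=m_1(n)>2(cN)^8$. Then $n=O(\log N)$ and $m\le4(cN)^8$. From $n$ concept names and the role $r$, Lemma 7 produces concepts $D_1,\dots,D_m$ of depth $1$ and length $O(n)$ that are independent for the empty TBox. For $|S|=\lfloor m/2\rfloor$ consider
$$\alpha_S:\qquad\mathop{\sqcap}_{i\in S}\exists r.\mathop{\sqcap}_{j\ne i}D_j\ \sqsubseteq\ D_S.$$
This inclusion has depth $2$ and length $O(m^2n)$. It is not a tautology, by Lemma 7(2). Its left-hand side implies $D_{S'}$ for every $S'\ne S$, through the conjunct for any $i\in S\setminus S'$.

If every $\alpha_S$ failed in the embedding, the $D_S$ would therefore be independent in it. There are at least $2^{m/2}>2^{(cN)^8}$ of them, contradicting Theorem 3 for $k=2$. So some $\alpha_S$ holds. ∎
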